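# Bayes-Optimal Regret up to a Constant Factor for Multiple-Play and Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that displays $K$ out of $L$ items, and holds a prior on their click probabilities, would ideally match the Bayes-optimal policy. For $K=1$, Gittins's theorem solves the discounted version of this problem. For longer lists, known approximation algorithms control the reward, which permits linear regret, and known regret bounds can be far above the optimum for the given prior. We introduce Surplus Sampling, a randomized policy computed from the posterior in polynomial time. For bandits with $K$ plays per round, its Bayesian regret is at most an absolute constant times the smallest Bayesian regret of any policy. The constant is the same for all independent priors, all $K$ and $L$, and all horizons $T\ge K$, and there is no additive term. The guarantee extends to cascading bandits in which the probability of no click is bounded away from zero. Thompson sampling and the Gittins index rule have no such guarantee: for $K=2$, we give a prior on which both incur regret $\Omega(\sqrt T)$ although the optimum is at most $13$.

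## 1. Introduction

Recommender systems repeatedly select $K$ items from a catalogue of size $L$ and learn from the clicks they receive. In the *multiple-play bandit* (Anantharam et al., 1987), the user responds to every displayed item. In the *cascading bandit* (Kveton et al., 2015; Combes et al., 2015), she reads the list from the top and leaves at her first click.

Thompson sampling (TS) is popular in both models because it turns a prior into decisions cheaply. Zhong, Cheung and Tan (2021) proved regret bounds for TS algorithms in the cascade model, including $\tilde O(\sqrt{KLT})$, and asked how the optimal regret depends on $K$. Vial et al. (2022) showed that the minimax regret is $\tilde\Theta(\sqrt{LT})$.

A minimax rate describes only the hardest prior. Under a prior fitted to past data, the best achievable regret can be much smaller. The policy that achieves it solves a dynamic program whose size is exponential in $L$. We ask whether an efficient policy can come within a constant factor of this regret *for every prior*.

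The difficulty for $K\ge2$ is that the slots of a list have different prices. Testing a new item in place of a marginal one is almost free, while testing it in place of an excellent one is costly. A good policy must decide what to explore and also how many slots to spend on exploring, and these prices change as it learns.

**Main Contributions.** First, we design Surplus Sampling and prove that its Bayesian regret in the multiple-play model is within an absolute constant factor of the optimum (Theorem 3.1). The same holds under geometric discounting. In this sense Gittins's theorem extends to multiple plays at the cost of a constant factor in regret. To our knowledge, no such guarantee was known even for $K=2$.

Second, we transfer the result to cascading feedback (Theorem 4.1). If every list is left without a click with probability at least $p_0$, the ratio is $O(p_0^{-1}\ln(e/p_0))$. This is an absolute constant for small click probabilities of order $1/K$, the regime of the lower bounds of Zhong et al. and Vial et al. We do not remove the dependence on $p_0$.

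Third, we show that TS with the correct prior, and the rule that displays the largest Gittins indices, can both be worse than optimal by a factor $\Omega(\sqrt T)$ (Theorem 5.1).

The main new tool is an auxiliary problem in which single observations can be bought at a small fraction of the current price of a slot. This problem is easier than the real one, so its value gives a lower bound on the optimal regret. Its structure also lets us show how much one round of our policy reduces that value.

**Literature Review.** With one play per round and geometric discounting, the Gittins index policy is optimal (Gittins, 1979). With several plays it is optimal under additional conditions (Pandelis and Teneketzis, 1999), but not in general. Glazebrook and Wilkinson (2000) give index-based policies whose error on a fixed instance vanishes with the discount rate. Farias and Madan (2011) and Guha and Munagala (2013) approximate the optimal *reward* within factors $8$ and $2+\epsilon$.

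For TS, Komiyama et al. (2015) prove asymptotic optimality with multiple plays on a fixed instance, and Kveton et al. (2022) give prior-dependent regret bounds in click models. Closest in spirit to our result is that of Sellke and Valiant (2026), who prove a conjecture of Guha and Munagala (2014): with one play per round, TS selects a suboptimal arm at most twice as often as any policy, in expectation. That criterion ignores the size of each mistake.

We use three existing ideas.

- Our surrogate values come from the retirement problem of Whittle (1980) and the prevailing charges of Weber (1992). Our first potential is a version of Whittle's bound; see also Brown and Smith (2013) and Gupta et al. (2019).
- Valuing a free observation by simulating an optimal policy is the method of Guha and Munagala (2014) and Sellke and Valiant (2026).
- Sharing slots in proportion to weights comes from non-clairvoyant scheduling (Motwani et al., 1994; Im et al., 2018).

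**Outline.** Section 2 defines the models. Section 3 presents the algorithm and its analysis. Section 4 treats cascading feedback, Section 5 gives the lower bound, and Section 6 concludes. The appendices contain notation, standard facts and the remaining proofs.

## 2. Problem Setup

Let $1\le K<L$. The click probabilities $w_1,\dots,w_L$ are drawn independently from known priors on $[0,1]$. The priors are arbitrary and may differ between items. Given $w$, all responses are independent, and those of item $i$ are $\mathrm{Bern}(w_i)$. A *list* is a $K$-subset of $[L]$. For a vector $z$, write $z(S)=\sum_{i\in S}z_i$.

In the **multiple-play model**, the agent chooses a list $S_t$ in round $t$ and observes one response from each of its items. The expected reward is $r(S|w)=w(S)$. In the **cascade model**, the agent also orders the list, and observes the responses up to and including the first click. The expected reward is $r(S|w)=1-\prod_{i\in S}(1-w_i)$. The Bayesian regret is
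$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_S r(S|w)-r(S_t|w)\Big],$$
and $\mathrm{Opt}(T)$ is its infimum over all policies. The subscript "cas" marks the cascade model.

**States.** The state $s_i$ of item $i$ records its numbers of observed clicks and non-clicks. To *advance* an item is to observe one response and update its state. After $T$ observations the state is frozen and further responses are discarded, which does not restrict any $T$-round policy.

Given the joint state $s$, the items are independent. We write $\mathbb E_s$ for posterior expectation, $m_i=\mathbb E_sw_i$, and $s^{\rm in}$ for the initial state. The random state obtained by advancing every item of $S$ is $s^S$.

**Regret of a list.** For $z\in[0,1]^L$ and a list $S$, define
$$f(z)=\max_{|A|=K}z(A),\qquad \rho_S(z)=f(z)-z(S),\qquad \Delta_s(S)=\mathbb E_s\rho_S(w).$$
Let $\theta_i(z)$ be the $K$-th largest of the values $z_j$ with $j\ne i$. Then
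$$f(z)=\max\{z_i,\theta_i(z)\}+(\text{a term not involving }z_i).\tag{2.1}$$
For a level $\ell$, put
$$N_\ell=\#\{i:z_i>\ell\},\qquad N^-_\ell=\#\{i\in S:z_i\le\ell\},\qquad N^+_\ell=\#\{i\notin S:z_i>\ell\}.$$
We have $N_\ell=K-N^-_\ell+N^+_\ell$, as well as $f(z)=\int_0^1\min\{K,N_\ell\}\,d\ell$ and $z(S)=\int_0^1(K-N_\ell^-)\,d\ell$. Hence
$$\rho_S(z)=\int_0^1\min\{N^-_\ell,N^+_\ell\}\,d\ell.\tag{2.2}$$

## 3. The Surplus Sampling Algorithm

This section concerns the multiple-play model, with $T\ge K$. Fix
$$H=100T,\qquad \gamma=\frac H{H+1},\qquad \eta=\frac1{12}.$$
For each item, consider the one-armed problem in which the agent may retire at any time for a payoff $\ell\in\mathbb R$. Its value satisfies
$$u_i(s_i,\ell)=\max\big\{\ell,\ (1-\gamma)m_i+\gamma\,\mathbb E\,u_i(s_i',\ell)\big\},\tag{3.1}$$
where $s_i'$ is the advanced state. By Lemma B.2, there is a random variable $\kappa_i\in[0,1]$ with
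$$\mathbb E\max\{\kappa_i,\ell\}=u_i(s_i,\ell)\quad\text{for all }\ell.$$
We call $\kappa_i$ the *surrogate* of item $i$. Its mean is $m_i$, and its largest value $g_i$ is the Gittins index. It is less spread out than a Thompson sample, because it keeps only the uncertainty that is worth resolving. Surrogates of different items are drawn independently.

---

**Algorithm 1: Surplus Sampling.** In each round, at the current state $s$:

1. Compute the laws of the surrogates, and relabel the items so that $g_1\ge\dots\ge g_L$.
2. Let $\lambda$ be the smallest $\ell\ge0$ such that $\Pr[\#\{i:\kappa_i>\ell\}\le K-1]\ge\eta$.
3. Let $n$ be the largest $i$ such that $\Pr[\#\{j<i:\kappa_j\ge g_i\}\ge K]\le\eta$. Call the items $1,\dots,n$ *eligible*.
4. Compute the *surplus* $h_i=\mathbb E(\kappa_i-\lambda)^+$ of every item.
5. If more than $K$ eligible items have positive surplus, set $x_i=\min\{1,h_i/c\}$ for $i\le n$ and $x_i=0$ for $i>n$, with $c>0$ chosen so that $\sum_ix_i=K$. Otherwise let $x$ be the indicator vector of $\{1,\dots,K\}$.
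6. Display a random list $S$ with $\Pr[i\in S]=x_i$, and update the state.

---

The events in Line 3 increase with $i$ and are empty for $i\le K$. Thus $n\ge K$, and the inequality in Line 3 holds for every eligible item. For Line 6, one can use systematic sampling: lay intervals of lengths $x_i$ end to end, draw $U$ uniformly from $[0,1)$, and select the intervals containing $U,U+1,\dots,U+K-1$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $1\le K<L$, all $T\ge K$ and all independent priors, Surplus Sampling satisfies*
$$\mathrm{Reg}(T)\le C\cdot\mathrm{Opt}(T).$$
*If it is run forever, its regret discounted by the factor $1-1/T$ per round is at most $eC$ times that of any policy. Given the first $T+1$ moments of each prior, each round takes $\mathrm{poly}(L,T)$ arithmetic operations.*

**Table 1.** Guarantees relative to the Bayes-optimal policy, for independent priors.

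| Policy | Reference | Plays | Objective | Ratio |
|---|---|---|---|---|
| Gittins index | Gittins (1979) | $1$ | discounted regret | $1$ |
| TS | Sellke and Valiant (2026) | $1$ | mistakes | $2$ |
| LP rounding | Guha and Munagala (2013) | $K$ | reward | $2+\epsilon$ |
| Surplus Sampling | Theorem 3.1 | $K$ | regret | $O(1)$ |
| TS, Gittins index | Theorem 5.1 | $2$ | regret | $\Omega(\sqrt T)$ |

Up to the factor $C$, Surplus Sampling therefore satisfies every Bayesian regret bound that any policy satisfies under an independent prior. The proof gives $C=2\cdot10^{14}$. We have not optimized this constant, and we make no claim about practical performance.

The level $\lambda$ is a cautious estimate of the value that an item needs in order to keep a slot. The surplus $h_i$ estimates what is lost in each round that item $i$ is left out. Eligible items with surplus at least $c$ are always displayed, and the others share the remaining slots.

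We prove the theorem with two potential functions of the state. Both are initially $O(\mathrm{Opt}(T))$, and together they pay for the regret of each round. Fix a state $s$, let $S$ be the list drawn there, and put
$$\bar\Delta=\mathbb E\,\Delta_s(S),\qquad V=\sum_{i\le n}(1-x_i)h_i .$$
Thus $V$ is the expected eligible surplus left out of the list.

**The first potential.** Define $D(s)=\mathbb E_sf(w)-\mathbb E_sf(\kappa)$.

**Lemma 3.2.** *For every state $s$ and list $A$, we have $D(s)\ge0$ and*
$$0\le H\big(D(s)-\mathbb E D(s^A)\big)\le\Delta_s(A)-D(s).$$
*Consequently $T\,D(s^{\rm in})\le\mathrm{Opt}(T)$.*

This potential pays for all of the regret except the omitted surplus.

**Lemma 3.3.** *Let $\Gamma_D=H(D(s)-\mathbb ED(s^S))$. Then $\bar\Delta\le D(s)+2400\,(\Gamma_D+V)$.*

Both lemmas are proved in Appendix C.

**The second potential.** Let $\varepsilon=5\cdot10^{-7}$. Consider an auxiliary problem with three kinds of moves.

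- *Play* a list $A$. All its items advance, and the charge is $\rho_A(w)$.
- *Buy* an item $i$, quoting two lists $A,B$ with $i\in A\setminus B$. Only $i$ advances. With $d=|A\setminus B|$, the charge is
$$\varepsilon\left[\frac{\rho_A(w)+\rho_B(w)}{d}+\Big(\frac{f(w)-w(A\cap B)}{d}-w_i\Big)^+\right].\tag{3.2}$$
- *Stop* with a list $A$. The charge is $T\rho_A(w)$.

Charges are not observed, and a strategy must eventually stop. Let $\Phi(s)$ be the least expected total charge from state $s$. Moves that leave the state unchanged are useless, so some optimal strategy is deterministic and makes a bounded number of moves. The algorithm never computes $\Phi$.

The first term of (3.2) is the price of a slot: if two good lists differ in $d$ items, then $d$ slots are cheap. The second term charges for the possibility that $i$ is a poor item. We will use that, for all $z$,
$$\frac{f(z)-z(A\cap B)}d\ \ge\ z_{(K)}\ \ge\ \theta_i(z),\tag{3.3}$$
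where $z_{(K)}$ is the $K$-th largest coordinate. This holds because $z(A\cap B)$ is at most the sum of the $K-d$ largest coordinates.

**Lemma 3.4.** *We have $\Phi(s^{\rm in})\le2\,\mathrm{Opt}(T)$. Also, $\mathbb E\Phi(s^A)\le\Phi(s)$ for every state $s$ and list $A$.*

**Proof.** Follow any policy for $T$ plays, and then stop with one of its $T$ lists chosen uniformly at random. The expected charge is twice its regret.

For the second claim, suppose the items of $A$ have advanced for free. Put each free response in a queue for its item, and append later responses to that queue. A strategy designed for $s$ can then be fed from the fronts of the queues, and it incurs its original charges. ∎

In this simulation, one later advance of each item of $A$ may be *skipped*, because the queue supplies the response.

Now fix an optimal deterministic strategy from $s$. It begins with a random number $\nu\ge0$ of purchases, and then plays or stops with a list $A^\circ$. For $0\le k\le\nu$, let $\mathcal H_k$ and $s(k)$ be the history and the state after $k$ purchases. Let $U_k$ be the set of items not yet bought.

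The next lemma says that buying other items cannot make the surplus of $U_k$ irrelevant. The values $h_i$ and $x_i$ are always those computed at $s$.

**Lemma 3.5.** *There are adapted processes $Q_k\in[0,1]$ and $Y_k\ge0$ such that, for every $k\le\nu$ and every list $A$,*
$$\Delta_{s(k)}(A)\ge Q_k\sum_{i\in U_k\setminus A}h_i-Y_k .$$
*Every stopping time $\tau\le\nu$ satisfies $\mathbb EQ_\tau\ge\eta$ and $\mathbb EY_\tau\le\Phi(s)/(\varepsilon H)$.*

Its proof is in Appendix C. We use it to show that $\Phi$ pays for the omitted surplus.

**Lemma 3.6.** *Let $\Gamma_\Phi=\Phi(s)-\mathbb E\Phi(s^S)$. Then*
$$V\le\frac{5000}\varepsilon\Big(\Gamma_\Phi+\frac{\Phi(s)}T\Big)+400\,\varepsilon\bar\Delta .$$

**Proof.** We may assume $V>0$. Then the first alternative of Line 5 applies, $h_i\ge cx_i$ for all $i$, and
$$V=cv,\qquad\text{where }v=\sum_ix_i(1-x_i).$$
The list $S$ is independent of $w$ and of the run of the fixed strategy. We use its free responses in two separate ways, each of which bounds $\Gamma_\Phi$ from below.

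*Skipping purchases.* For $k<\nu$, let the purchase made at $s(k)$ be $(i_k,A_k,B_k)$, and put
$$\phi_k=\frac{\Delta_{s(k)}(A_k)+\Delta_{s(k)}(B_k)}{|A_k\setminus B_k|}.$$
Its conditional expected charge is at least $\varepsilon\phi_k$. Skipping the first purchase of each item of $S$ gives
$$\Gamma_\Phi\ge\varepsilon\,\mathbb E\sum_{k<\nu}\mathbf 1\{i_k\in U_k\}\,x_{i_k}\phi_k.\tag{3.4}$$

*Skipping the first play.* Alternatively, keep all the purchases. If the strategy then plays $A^\circ$, take the responses of $A^\circ\cap S$ from the queues, and buy each item of $A^\circ\setminus S$, quoting $A^\circ$ and $S$.

If $A^\circ=S$, this costs nothing. Otherwise let $\sigma=(f(w)-w(A^\circ\cap S))/|A^\circ\setminus S|$. By (3.3),
$$\sum_{i\in A^\circ\setminus S}(\sigma-w_i)^+=\rho_{A^\circ}(w)+\sum_{i\in A^\circ\setminus S}(w_i-\sigma)^+\le\rho_{A^\circ}(w)+\sum_{i\notin S}(w_i-w_{(K)})^+ .$$
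The last sum is at most $\rho_S(w)$ by (2.2), because $N^+_\ell\le N^-_\ell$ for $\ell\ge w_{(K)}$. So the new purchases cost at most $2\varepsilon(\rho_{A^\circ}(w)+\rho_S(w))$, and they replace a charge of $\rho_{A^\circ}(w)$. It follows that
$$\Gamma_\Phi\ge\tfrac12\,\mathbb E[\rho_{A^\circ}(w);\text{ play}]-2\varepsilon\bar\Delta .$$
Also $\mathbb E[\rho_{A^\circ}(w);\text{ stop}]\le\Phi(s)/T$. Therefore
$$\mathbb E\,\Delta_{s(\nu)}(A^\circ)=\mathbb E\rho_{A^\circ}(w)\le2\Gamma_\Phi+4\varepsilon\bar\Delta+\Phi(s)/T.\tag{3.5}$$

*Combining the two bounds.* Let $\tau$ be the first $k$ at which one of the following holds:

1. $x([L]\setminus U_k)>v/4$;
2. $k=\nu$;
3. $k<\nu$ and $\phi_k<c/48$.

Let $\mathcal M$ be the event that condition 1 holds at $\tau$. On $\mathcal M$ the sum in (3.4) is at least $(c/48)(v/4)$. Hence $\Pr[\mathcal M]\le192\,\Gamma_\Phi/(\varepsilon V)$.

Since $\sum_ix_i=K$, every list $A$ satisfies $x(A^{\mathsf c})=\frac12\|\mathbf 1_A-x\|_1\ge v/2$. Outside $\mathcal M$ we thus have
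$$\sum_{i\in U_\tau\setminus A}h_i\ge c\big(x(A^{\mathsf c})-v/4\big)\ge\frac c2\,x(A^{\mathsf c}),$$
and Lemma 3.5 gives
$$\Delta_{s(\tau)}(A)\ge\frac c2\,Q_\tau\,x(A^{\mathsf c})-Y_\tau.\tag{3.6}$$

Under condition 2, taking $A=A^\circ$ yields $Q_\tau\le4(\Delta_{s(\nu)}(A^\circ)+Y_\tau)/V$.

Under condition 3, put $\omega=x(A_\tau^{\mathsf c})+x(B_\tau^{\mathsf c})$. Then $\omega\ge v$, and the triangle inequality gives $\omega\ge|A_\tau\setminus B_\tau|$. Adding (3.6) for the two lists,
$$\frac{c\,\omega}{48}\ge\Delta_{s(\tau)}(A_\tau)+\Delta_{s(\tau)}(B_\tau)\ge\frac{c\,\omega}2Q_\tau-2Y_\tau .$$
Hence $Q_\tau\le1/24+4Y_\tau/V$.

Taking expectations over the three cases,
$$\frac1{12}\le\mathbb EQ_\tau\le\frac{192\,\Gamma_\Phi}{\varepsilon V}+\frac1{24}+\frac4V\Big(\mathbb E\Delta_{s(\nu)}(A^\circ)+\frac{\Phi(s)}{\varepsilon H}\Big).$$
Substituting (3.5) and rearranging proves the lemma. ∎

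**Proof of Theorem 3.1.** Insert Lemma 3.6 into Lemma 3.3. Since $2400\cdot400\,\varepsilon<1/2$,
$$\bar\Delta\le2D(s)+4800\,\Gamma_D+4.8\cdot10^{13}\big(\Gamma_\Phi+\Phi(s)/T\big).$$
Let $\Xi=4800HD+4.8\cdot10^{13}\,\Phi$. At every state,
$$\bar\Delta\le\Xi(s)-\mathbb E\,\Xi(s^S)+\Xi(s)/T.\tag{3.7}$$
By Lemmas 3.2 and 3.4, $\Xi$ is a nonnegative supermartingale along the run, and $\Xi(s^{\rm in})\le10^{14}\,\mathrm{Opt}(T)$. Summing (3.7) over $T$ rounds gives $\mathrm{Reg}(T)\le2\,\Xi(s^{\rm in})$.

Summing with weights $(1-1/T)^{t-1}$ gives the same bound for the discounted regret. The first $T$ weights are at least $1/e$, so every policy has discounted regret at least $\mathrm{Opt}(T)/e$.

For the running time, each item has $O(T^2)$ states. At a frozen state, $u_i=\max\{m_i,\ell\}$. Backward induction in (3.1) adds at most one breakpoint per state, because the second argument of the maximum has slope at most $\gamma<1$. This yields the laws of all surrogates in polynomial time. The probabilities in Lines 2 and 3 concern sums of independent Bernoulli variables and are computed by convolution. The value $c$ is found by sorting the surpluses. ∎

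## 4. Cascading Feedback

In the cascade model we run Algorithm 1 in blocks. At the start of a block, draw $S$ as before. Display $S$ repeatedly, always placing first the items not yet observed in this block, until each has been observed. Pass the first response of each item to Algorithm 1 and discard the rest.

**Theorem 4.1.** *Let $T\ge K$ and $p_0\in(0,1]$. Let $\zeta$ be the prior probability that $\prod_{i\in S}(1-w_i)<p_0$ for some list $S$. The block algorithm satisfies*
$$\mathrm{Reg}_{\rm cas}(T)\le(C+1)\ln\Big(\frac e{p_0}\Big)\Big[\frac{\mathrm{Opt}_{\rm cas}(T)}{p_0}+KT\zeta\Big].$$

The algorithm does not need to know $p_0$. If all priors are supported on $[0,\min\{1/2,a/K\}]$, we may take $p_0=4^{-a}$ and $\zeta=0$. The ratio then depends only on $a$.

**Proof.** Let $\mathcal G$ be the event that every list has no-click probability at least $p_0$. Transform $S$ into an optimal list by swapping one item at a time. A swap of $i$ for $j$ raises the cascade reward by $w_j-w_i\ge0$ times the no-click probability of the other $K-1$ items. Hence, on $\mathcal G$,
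$$p_0\,\rho_S(w)\le\max_Ar(A|w)-r(S|w)\le\rho_S(w).\tag{4.1}$$

A multiple-play agent can simulate any cascade policy by ignoring the responses after the first click. Since $\rho_S\le K$, the left inequality gives
$$\mathrm{Opt}(T)\le\mathrm{Opt}_{\rm cas}(T)/p_0+KT\zeta .$$

Whether a response is retained does not depend on its own value. So $w$ and the lists of successive blocks have the same joint law as under Algorithm 1. Every round of a block except the last ends with a retained click. Given $w$ and $S$, the expected length of a block is therefore at most $1+w(S)$, which is at most $\ln(e/p_0)$ on $\mathcal G$.

The first $T$ blocks cover the horizon. By (4.1) and Theorem 3.1,
$$\mathrm{Reg}_{\rm cas}(T)\le C\ln(e/p_0)\,\mathrm{Opt}(T)+T\zeta .$$
Combining the last two displays completes the proof. ∎

## 5. Lower Bound on the Regret of Thompson Sampling and the Gittins Rule

Here TS samples each $w_i$ from its true posterior and displays the $K$ largest samples. The Gittins rule displays the $K$ largest Gittins indices for the discount factor $1-1/T$.

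**Theorem 5.1.** *For $T\ge64$, $K=2$ and $L=\lfloor\sqrt T\rfloor+2$, there are independent priors on $[0,1/2]$ with the following property. In both models the optimal regret is at most $13$, while TS and the Gittins rule each have regret $\Omega(\sqrt T)$.*

On this instance, Theorems 3.1 and 4.1 bound the regret of Surplus Sampling by a constant.

**Proof.** *The instance.* Items 1 and 2 have known click probabilities $1/4$ and $T^{-2}$. The other $M=\lfloor\sqrt T\rfloor$ items are *risky*. Each is *good*, with $w_i=1/2$, with probability $\alpha=4/T$, and otherwise has $w_i=0$. Note that $M\alpha\le1/2$.

*A policy with constant regret.* Keep item 1 in the second slot. In the first slot, cycle through the risky items until one is clicked, and then keep it.

If no item is good, the regret is at most $1$. If exactly one is good, the search takes at most $2M$ rounds in expectation, at a cost of at most $1/2$ each. This case contributes at most $M^2\alpha\le4$. The case of two or more good items contributes at most $T(M\alpha)^2/2\le8$.

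*Thompson sampling.* Exactly one item is good with probability at least $M\alpha/2$. Until it is first displayed, its sample is zero with probability $1-\alpha$, in which case items 1 and 2 both beat it. So with probability at least $1/2$ it is absent from the first $\lfloor T/8\rfloor$ lists. Each such round costs at least $1/4$, and the regret is $\Omega(M)$.

*The Gittins rule.* Try an unobserved risky item once, keep it forever if it is clicked, and otherwise retire at $1/4$. In the normalization of (3.1), this beats immediate retirement by at least
$$-\frac1{4T}+\Big(1-\frac1T\Big)\frac\alpha8>0.$$
So the item's index exceeds $1/4$. The rule therefore displays two risky items in each of the first $\lfloor M/2\rfloor$ rounds. With probability at least $1/2$ no item is good, and each of these rounds then costs at least $1/4$. ∎

## 6. Summary and Future Work

For independent priors, the optimal Bayesian regret with multiple plays is attained up to a constant factor by solving one stopping problem per item and sampling in proportion to surplus. The same holds under cascading feedback when the no-click probability is bounded below.

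Three questions remain. The first is to remove $p_0$ from Theorem 4.1, which is uninformative when the best list is almost always clicked, as under uniform priors with large $L$. The second is to reduce the constant. The third is to extend the result to matroid constraints, and to the correlated priors that arise in linear cascading bandits.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $s$, $s^S$ | state, and state after advancing $S$ |
| $f(z)$, $\rho_S(z)$ | sum of the $K$ largest coordinates, and $f(z)-z(S)$ |
| $\Delta_s(S)$ | posterior expected regret of $S$ |
| $\theta_i(z)$ | $K$-th largest coordinate other than $z_i$ |
| $m_i$, $\kappa_i$, $g_i$ | posterior mean, surrogate, Gittins index |
| $\lambda$, $h_i$, $x_i$, $n$ | level, surplus, inclusion probability, number of eligible items |
| $V$ | expected omitted surplus |
| $D$, $\Phi$ | the two potentials |

## Appendix B. Useful Theorems

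**Theorem B.1** (Convex order; Shaked and Shanthikumar, 2007, Section 3.A). *Let $X,X'\in[0,1]$ have equal means, with $\mathbb E\max\{X,\ell\}\le\mathbb E\max\{X',\ell\}$ for all $\ell$. Then $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for every continuous convex $\varphi$.*

The next lemma collects standard properties of the retirement problem. We include a proof.

**Lemma B.2.** *The surrogate $\kappa_i$ exists and takes finitely many values. Let $\kappa_i'$ be obtained by advancing item $i$ and then drawing the surrogate of its new state.*

*(a) We have $\mathbb E\kappa_i=\mathbb E\kappa_i'=m_i$. Also, $\mathbb E_s\varphi(\kappa)\le\mathbb E_s\varphi(w)$ for every continuous convex $\varphi$ on $[0,1]^L$.*

*(b) For every $\ell$,*
$$0\le\mathbb E\max\{\kappa_i',\ell\}-\mathbb E\max\{\kappa_i,\ell\}\le\frac1H\,\mathbb E(\ell-\kappa_i)^+,$$
*with equality on the right if $\ell\le g_i$.*

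*(c) For $\ell<g_i$, we have $\Pr[\kappa_i\le\ell]=\gamma\Pr[\kappa_i'\le\ell]$.*

**Proof.** The function $u(\ell)=u_i(s_i,\ell)$ is a maximum over finitely many stationary stopping rules. The value of each rule is affine in $\ell$, with slope in $[0,1]$. Posterior means form a martingale, so $u(\ell)=m_i$ for $\ell\le0$. Also $u(\ell)=\ell$ for $\ell\ge1$. Hence the right derivative of $u$ is the distribution function of a variable $\kappa_i\in[0,1]$ with $\mathbb E\max\{\kappa_i,\ell\}=u(\ell)$ and mean $m_i$. Its largest value is $g_i=\min\{\ell:u(\ell)=\ell\}$.

The value of a stopping rule is a discounted average of payoffs, each equal to $\ell$ or to a posterior mean. By Jensen's inequality, it is at most $\mathbb E_s\max\{w_i,\ell\}$. Applying Theorem B.1 to one coordinate at a time proves (a).

By (3.1), $u(\ell)\ge(1-\gamma)m_i+\gamma\,\mathbb E\max\{\kappa_i',\ell\}$. Equality holds for $\ell<g_i$, and by continuity for $\ell=g_i$. Since $u(\ell)-m_i=\mathbb E(\ell-\kappa_i)^+$ and $(1-\gamma)/\gamma=1/H$, this gives the right side of (b), and also the left side for $\ell\le g_i$. For $\ell>g_i$ the left side follows from $u(\ell)=\ell$. Taking right derivatives in the equality gives (c). ∎

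## Appendix C. Proofs of Main Results

### C.1 Proof of Lemma 3.2

Since $f$ is convex, Lemma B.2(a) gives $D\ge0$. Let $\kappa^A$ be $\kappa$ with $\kappa_i$ replaced by $\kappa_i'$ for all $i\in A$. Then
$$D(s)-\mathbb ED(s^A)=\mathbb Ef(\kappa^A)-\mathbb Ef(\kappa),$$
which is nonnegative by (2.1) and Lemma B.2(b).

For $I\subseteq A$, let $f^I(z)$ be the largest value of a list containing $I$. For $i\in A\setminus I$, we can write
$$f^I(z)=\beta+\max\{z_i,\vartheta\},\qquad f^{I\cup\{i\}}(z)=\beta+z_i,$$
where $\beta$ and $\vartheta$ do not involve $z_i$. By (3.1), the expectation of $f^I$ does not increase if we replace $\kappa_i$ by $\kappa_i'$ and independently add $i$ to $I$ with probability $1-\gamma$. Start from $I=\emptyset$ and do this for each $i\in A$. This gives $\mathbb Ef(\kappa)\ge\mathbb Ef^I(\kappa^A)$, where the random set $I$ is independent of $\kappa^A$.

Fix $z$ and an optimal list $A^*$ for it. Match $A\setminus A^*$ with $A^*\setminus A$, and swap into $A^*$ the items of $I\setminus A^*$. The resulting list contains $I$, and its expected value is $\gamma f(z)+(1-\gamma)z(A)$. Therefore
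$$\mathbb Ef(\kappa)\ge\gamma\,\mathbb Ef(\kappa^A)+(1-\gamma)\,m(A).$$
This is the claimed upper bound, because $\mathbb Ef(\kappa)-m(A)=\Delta_s(A)-D(s)$.

Finally, for any policy let $D_t$ be the expectation of $D$ before round $t$. The sequence $D_t$ is nonincreasing and $H\ge T$, so
$$\mathrm{Reg}(T)\ge H(D_1-D_{T+1})+TD_{T+1}\ge TD_1.\qquad∎$$

### C.2 Proof of Lemma 3.3

We first record that, for all items $i$ and $j$,
$$x_j\ge x_i\Pr[\kappa_j>g_i].\tag{C.1}$$
If the right side is positive, then $j<i\le n$. In the second alternative of Line 5, this forces $x_j=1$. In the first, $h_j\ge(g_i-\lambda)\Pr[\kappa_j>g_i]\ge h_i\Pr[\kappa_j>g_i]$, which implies (C.1).

**Decomposition by levels.** At a level $\ell$, write $p_i=\Pr[\kappa_i>\ell]$ and $q_i=1-p_i$. Fix a list $S$ of eligible items, and let $N,N^-,N^+$ be the counts of Section 2 for $z=\kappa$. Put $a=\mathbb EN^-=\sum_{i\in S}q_i$. By (2.2),
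$$\Delta_s(S)-D(s)=\int_0^1R_\ell(S)\,d\ell,\qquad R_\ell(S):=\mathbb E\min\{N^-,N^+\}\le a.\tag{C.2}$$

By Lemma B.2(c), we may couple $\kappa_j$ and $\kappa_j'$ for each $j\in S$ as follows. Toss an independent coin that shows heads with probability $1-\gamma$. Set $\kappa_j=g_j$ on heads, and $\kappa_j=\min\{\kappa_j',g_j\}$ on tails. The probability of any heads is at most $K/H\le0.01$.

Replace $\kappa_j$ by $\kappa_j'$ for $j\in S$ in increasing order of $j$. Let $\vartheta_i$ be the value of $\theta_i$ just before item $i$ is replaced. It is independent of $(\kappa_i,\kappa_i')$. By (2.1) and Lemma B.2(b), this replacement raises the expectation of $f$ by at least $H^{-1}\mathbb E[(\vartheta_i-\kappa_i)^+;\vartheta_i\le g_i]$. Hence
$$H\big(D(s)-\mathbb ED(s^S)\big)\ge\int_0^1G_\ell(S)\,d\ell,\qquad G_\ell(S):=\sum_{i\in S}q_i\Pr[\ell<\vartheta_i\le g_i].\tag{C.3}$$

We need two estimates for $i\in S$:
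$$\Pr[\ell<\vartheta_i\le g_i]\ge\Pr[\theta_i(\kappa)>\ell]-\eta-0.01,\tag{C.4}$$
$$\Pr[\ell<\vartheta_i\le g_i]\ge\big(\Pr[N^-=0]-0.01\big)\Pr\Big[\ell<\max_{j\notin S}\kappa_j\le g_i\Big].\tag{C.5}$$

For (C.4), note that replacements only increase coordinates when all coins show tails. Moreover, if a coordinate $j$ exceeds $g_i$ just before $i$ is replaced, then $j<i$ and $\kappa_j\ge g_i$. Eligibility of $i$ therefore gives $\Pr[\vartheta_i>g_i]\le\eta$.

For (C.5), suppose that all coins show tails, that $N^-=0$, and that the largest coordinate outside $S$ lies in $(\ell,g_i]$. Among the coordinates other than $i$, at least $K$ then exceed $\ell$ and at most $K-1$ exceed $g_i$. The third event is independent of the first two, which proves (C.5).

**Levels $\ell\ge\lambda$.** Let $N^e$ count the eligible items outside $S$ with $\kappa_j>\ell$, and let $b=\mathbb EN^e$. We claim that
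$$R_\ell(S)\le2400\,\big(G_\ell(S)+b\big).\tag{C.6}$$
If $n=L$ or $\ell\ge g_{n+1}$, then $N^+=N^e$ and $R_\ell(S)\le b$. Otherwise, since item $n+1$ is not eligible, at least $K$ eligible items exceed $\ell$ with probability greater than $\eta$. That is, $\Pr[N^-\le N^e]>\eta$.

Suppose $b\ge\eta/2$. Markov's inequality for $N^e$ gives $\Pr[N^-\le2b/\eta]\ge\eta/2$. If $a>4b/\eta$, then Chebyshev's inequality and $\mathrm{Var}\,N^-\le a$ give $\eta/2\le4/a$. In either case $R_\ell(S)\le a\le16b/\eta^2=2304\,b$.

Suppose $b<\eta/2$. Then $\Pr[N^e=0]\ge23/24$ and $\Pr[N^-=0]\ge1/24$. Let $\beta$ be the probability that some ineligible item exceeds $\ell$. Then $R_\ell(S)\le b+a\beta$. Ineligible surrogates are at most $g_i$ for every $i\in S$, so (C.5) gives
$$G_\ell(S)\ge\Big(\frac1{24}-0.01\Big)\frac{23}{24}\,a\beta\ge0.03\,a\beta .$$
This proves (C.6).

**Levels $\ell<\lambda$.** Now let $S$ be the random list of the algorithm. We claim that
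$$\mathbb ER_\ell(S)\le14\,\mathbb EG_\ell(S).\tag{C.7}$$
By the definition of $\lambda$, we have $\Pr[N\ge K]>1-\eta$.

Suppose $\Pr[N\ge K+1]\ge2\eta$. Then $\Pr[\theta_i(\kappa)>\ell]\ge2\eta$ for every $i$. By (C.4), $G_\ell(S)\ge(\eta-0.01)a\ge R_\ell(S)/14$.

Otherwise $\Pr[N=K]\ge3/4$, and so
$$\frac12\le\big|\mathbb E(-1)^N\big|=\prod_j|1-2p_j|\le\exp\Big(-2\sum_j\min\{p_j,q_j\}\Big).$$
Thus $\sum_j\min\{p_j,q_j\}<0.35$. Let $J=\{j:p_j>1/2\}$. With probability at least $0.65$, the items exceeding $\ell$ are exactly those of $J$. This event intersects $\{N=K\}$, so $|J|=K$.

Put $\xi=\sum_{j\notin J}x_j=\mathbb E|S\setminus J|$. Each $j\notin J$ has $q_j\ge0.65$ and $\Pr[\theta_j(\kappa)>\ell]\ge0.65$. By (C.4), each item of $S\setminus J$ contributes at least $1/3$ to $G_\ell(S)$. Therefore
$$\xi\le3\,\mathbb EG_\ell(S).$$
Since $R_\ell(S)=\mathbb E\min\{K,N\}-\sum_{i\in S}p_i$, we also have
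$$\mathbb ER_\ell(S)\le R_\ell(J)+\xi,\qquad R_\ell(J)\le\sum_{i\in J}q_i\,\Pr\Big[\max_{j\notin J}\kappa_j>\ell\Big].$$

If $\xi\ge1/2$, then $R_\ell(J)\le0.35\le\xi$.

If $\xi<1/2$, then $\Pr[S=J]>1/2$. So $J$ is eligible, $x_i>1/2$ for $i\in J$, and $G_\ell(J)\le2\,\mathbb EG_\ell(S)$. By (C.1), $\Pr[\max_{j\notin J}\kappa_j>g_i]\le2\xi$ for each $i\in J$. Together with (C.5), this gives
$$R_\ell(J)\le\frac{G_\ell(J)}{0.64}+0.7\,\xi\le4\,\mathbb EG_\ell(S)+\xi .$$
In both cases $\mathbb ER_\ell(S)\le10\,\mathbb EG_\ell(S)$, which proves (C.7).

**Conclusion.** The average of $b$ over $S$ is $\sum_{j\le n}(1-x_j)\Pr[\kappa_j>\ell]$, whose integral over $[\lambda,1]$ is $V$. Integrate (C.6) and (C.7), and apply (C.2) and (C.3). ∎

### C.3 Proof of Lemma 3.5

Keep $\lambda$ fixed at its value in state $s$. Call an item *retired* at step $k$ if its Gittins index is at most $\lambda$ in at least one of $s(0),\dots,s(k)$. Call it *active* otherwise. Given $\mathcal H_k$, draw the surrogates $\kappa$ of state $s(k)$, and put
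$$y_i=(\kappa_i-\lambda)^+,\qquad F=K-\#\{i\text{ active}:y_i>0\}.$$
Thus $F$ counts the slots that active items leave free. Let $Y$ be the sum of the values $y_i$ of the retired items after deleting the $\max\{F,0\}$ largest, or all of them if there are fewer. Define
$$Q_k=\Pr[F\ge1\mid\mathcal H_k],\qquad Y_k=\mathbb E[Y\mid\mathcal H_k].$$
At step $0$, retired items have $y_i=0$. Hence $Y_0=0$, and $Q_0\ge\eta$ by the definition of $\lambda$.

**The regret inequality.** Restricting (2.2) to the levels above $\lambda$ gives
$$\rho_A(\kappa)\ge\rho_A(y)=\sum_{i\notin A}y_i-\Big(\sum_iy_i-f(y)\Big).$$
If $F\ge0$, one list can hold all active items with $y_i>0$ together with the $F$ largest retired ones. The term in parentheses is then at most $Y$. Since also $\rho_A\ge0$, we always have
$$\rho_A(\kappa)\ge\mathbf 1\{F\ge0\}\sum_{i\notin A}y_i-Y.$$

For $i\in U_k$, the surrogate $\kappa_i$ has its original law, so $y_i$ has mean $h_i$. Let $F_{-i}$ be $F$ computed without item $i$. It is independent of $y_i$, and $F\le F_{-i}\le F+1$. Thus
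$$\mathbb E\big[y_i\mathbf 1\{F\ge0\}\mid\mathcal H_k\big]\ge h_i\Pr[F_{-i}\ge1\mid\mathcal H_k]\ge h_iQ_k .$$
The function $\rho_A$ is convex, so Lemma B.2(a) gives $\Delta_{s(k)}(A)\ge\mathbb E[\rho_A(\kappa)\mid\mathcal H_k]$. This proves the first assertion.

**Buying an active item $i$.** Its current index exceeds $\lambda$, so Lemma B.2(c) gives $\Pr[\kappa_i'>\lambda]\le\Pr[\kappa_i>\lambda]$. If the item becomes retired, then $\kappa_i'\le\lambda$, and it contributes to neither $F$ nor $Y$. Given the other surrogates, $F$ therefore increases stochastically. Since $Y$ is nonincreasing in $F$,
$$\mathbb E[Q_{k+1}\mid\mathcal H_k]\ge Q_k,\qquad\mathbb E[Y_{k+1}\mid\mathcal H_k]\le Y_k .$$

**Buying a retired item $i$.** The law of $F$ does not change, so $Q_{k+1}=Q_k$. Condition on the other surrogates. If $\theta_i(\kappa)\le\lambda$, then fewer than $K$ other items exceed $\lambda$, and $Y=0$ whatever $\kappa_i$ is. Otherwise, up to a term not involving $\kappa_i$,
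$$Y=\begin{cases}\max\{\kappa_i,\lambda\},&F\le0,\\ \max\{\kappa_i,\lambda\}-\max\{\kappa_i,\lambda+\vartheta\},&F\ge1,\end{cases}$$
where $\vartheta$ is the $F$-th largest value $y_j$ among the other retired items. The two sides of Lemma B.2(b) now give
$$\mathbb E[Y_{k+1}\mid\mathcal H_k]-Y_k\le\frac1H\,\mathbb E_{s(k)}\big[(\lambda-\kappa_i)^+;\ \theta_i(\kappa)>\lambda\big]\le\frac1H\,\mathbb E_{s(k)}\big(\theta_i(\kappa)-\kappa_i\big)^+ .$$

The second term in the brackets of (3.2) is convex in $w$. By Lemma B.2(a) and (3.3), its conditional expectation is at least $\mathbb E_{s(k)}(\theta_i(\kappa)-\kappa_i)^+$. So the expected increase of $Y_k$ is at most $1/(\varepsilon H)$ times the expected charge of the purchase.

**Conclusion.** The process $Q_k$ is a submartingale. All charges are nonnegative, and their expected total is $\Phi(s)$. Since $\nu$ is bounded, optional stopping gives $\mathbb EQ_\tau\ge\eta$ and $\mathbb EY_\tau\le\Phi(s)/(\varepsilon H)$. ∎
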